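# Optimal Spacing of Cut Points for Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summaries of a continuous feature keep a few cut points, commonly spaced by equal width, equal frequency or exponential frequency. We determine how many cut points, placed without looking at the class labels, are needed to retain a fraction ρ of the best information gain whenever that gain is at least γ. Our bounds are tight as γ → 0, including their leading constants. For two classes the answer is $\pi/((1-\sqrt\rho)\sqrt{8\gamma})$, and the optimal spacing follows the arcsine law. For three or more classes there is a sharp transition: the answer has order $1/\sqrt\gamma$ for ρ < 1/2 and order $1/\gamma$ for ρ ≥ 1/2. Exponential spacing wastes a logarithmic factor in both cases. It is optimal, however, when the class probabilities are monotone in the feature, and we find its best base. Finally, keeping quantiles separately for each class removes the transition.

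## 1 Introduction

A learner facing a long stream cannot afford to try every value of a continuous feature as a threshold. It keeps a short list of cut points, records the class counts between them, and selects features and splits from this summary. Pawling, Chawla and Chaudhary [1] compared three ways of making the list: equal width bins, equal frequency quantiles, and exponential frequency quantiles. The last was the most consistent at estimating information gain, which they attributed to its exponential spacing.

Their experiments measure the relative error of the gain, but their theorem bounds the entropy and has an additive error term. To certify a constant fraction of a gain γ, it needs on the order of $1/\gamma$ quantiles or more. Weak features and rare classes both give small gains, so the dependence on γ matters.

In this paper we ask which spacing is best. We fix a fraction ρ and find the smallest number of cut points that retains this fraction of every gain of at least γ. We allow any *unsupervised* scheme [2], that is, any scheme that sees the feature values but not the labels. The answer has three parts (Section 4).

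- With two classes, or with ρ < 1/2, the number has order $1/\sqrt\gamma$. The optimal density of cut points at rank $q$ is proportional to $1/\sqrt{q(1-q)}$.
- With three or more classes and ρ ≥ 1/2, it has order $1/\gamma$. The optimal density is within a constant factor of uniform.
- With monotone class probabilities it has order $\ln(1/\gamma)$, and exponential spacing is optimal.

In each case we find the leading constant. In particular, with three classes, the cost of retaining 50% of a small gain is of the order of the square of the cost of retaining 49%.

The quantile summaries of [1] are kept for each feature-class pair, so they make some use of the labels. We prove that this use is enough to remove the transition, and that arcsine spacing is again optimal up to a constant factor (Section 5).

### Related Work

Quantiles are the standard candidate splits in large-scale tree learning [3]. The closest guarantees we know are those of Pham, Ta and Vu [4] and Ta and Vu [5]. They show that squared error and two-class Gini impurity are Lipschitz in the rank of the cut point, so that $O(1/\varepsilon)$ equally frequent candidates give additive error ε. Ta and Vu also prove nearly matching memory bounds for additive error. For a fixed fraction of a gain γ, this approach again gives order $1/\gamma$. We know of no earlier determination of the optimal spacing, or of the transition at 1/2.

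Candidates that depend freely on the labels pose a different problem. Fayyad and Irani [6] restrict the optimum to class boundaries, and Tatti [7] approximates the two-class gain within a factor $1-\varepsilon$ by searching exact label counts.

Several of our ingredients are known. Arcsine spacing is used for quantile estimation in the t-digest [8], and it is the Fisher information spacing familiar from universal coding [9]. Geometric lists of candidates are standard in change point detection [10]. Identity (2) below holds for all Bregman divergences [11].

## 2 Motivating Application

Our application is feature selection by information gain. If a summary retains a fraction ρ of the gain of the best feature, then the feature and split that it selects are within a factor ρ of the best. It therefore suffices to study one feature.

Gain depends only on the order of the feature values. We replace the feature by its rank $U$, which is uniform on $[0,1]$. This is the limit of a long stream of distinct values, in which the rounding of ranks can be ignored.

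A *labeling* consists of class priors $p_y$ and distribution functions $F_y(q)=\Pr[U\le q\mid Y=y]$. We write $\mathbb E$ for the average over classes with weights $p_y$, so that $\mathbb E F(q)=q$. Logarithms are natural, $h$ is the binary entropy, and

$$d(f\|s)=f\ln\frac fs+(1-f)\ln\frac{1-f}{1-s}.$$

The gain of cutting at rank $q$ is the mutual information between $Y$ and the event $U\le q$:

$$g(q)=\mathbb E\,d(F(q)\|q)\le h(q),\qquad g(0)=g(1)=0. \tag{1}$$

Equivalently, it is the weighted average, over the two sides of the cut, of the divergence of that side's class distribution from the prior. Let $g^*=\max_q g(q)$.

A *grid* is a finite set $Q\subset(0,1)$ of cut points. Its *bins* are the closed intervals between consecutive points of $Q\cup\{0,1\}$, and $g_Q$ is the largest gain at these points. The grid is *safe* if

$$g_Q\ge\rho g^*\quad\text{for every labeling with } g^*\ge\gamma .$$

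Let $N_c(\rho,\gamma)$ be the size of the smallest safe grid for labelings with at most $c$ classes. Throughout, $\rho\in(0,1)$ is fixed and $\gamma\to0$. We count cut points and take the class counts at them to be exact. Locating quantiles in a stream is a separate, well-studied problem [12].

We use two formulas repeatedly. For $0<s<1$, expanding the logarithms gives

$$\mathbb E\,d(F(q)\|s)=g(q)+d(q\|s). \tag{2}$$

With $z_u=s+u(f-s)$, Taylor's formula gives

$$d(f\|s)=(f-s)^2\int_0^1\Big(\frac{1-u}{z_u}+\frac{1-u}{1-z_u}\Big)du . \tag{3}$$

Since $z_u\ge(1-u)s$ and $1-z_u\ge(1-u)(1-s)$, it follows that

$$d(f\|s)\le\frac{(f-s)^2}{s(1-s)}. \tag{4}$$

If $|f-s|\le\xi\min(s,1-s)$ with $\xi\le1/2$, then (3) also gives

$$d(f\|s)=(1+O(\xi))\frac{(f-s)^2}{2s(1-s)}. \tag{5}$$

## 3 Summarization Methods

### 3.1 Equal Width and Equal Frequency

The equal frequency grid with $m$ bins is $\{i/m:0<i<m\}$. Equal width binning has no fixed grid: depending on the distribution of the feature, the ranks of its cut points can be any increasing sequence.

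### 3.2 Exponential Frequency

Up to normalization, the grid of [1] with base $\alpha>1$ consists of the points $\frac12\alpha^{-i}$ and $1-\frac12\alpha^{-i}$ for $0\le i\le I$. Let $E_\alpha$ be this grid with the least $I$ such that $h(\frac12\alpha^{-I})<\gamma$. It has $(2+o(1))\ln(1/\gamma)/\ln\alpha$ points. By (1), no gain of γ or more occurs in its two outermost bins.

Call a bin $[a,b]$ *ω-narrow* if $b-a\le\omega\min(a,1-b)$. If a grid contains $E_{1+\omega}$ and $g^*\ge\gamma$, then the best cut lies in an ω-narrow bin. For fixed ω, this costs only $O(\ln(1/\gamma))$ points.

### 3.3 Arcsine Frequency

The arcsine grid with $m$ bins is $\{\sin^2(i\pi/2m):0<i<m\}$. For an interval $[a,b]$, put

$$s=\frac{a+b}2,\qquad r=\frac{b-a}2,\qquad \eta^2=\frac{r^2}{2s(1-s)}.$$

The convex function $1/\sqrt{z(1-z)}$ has integral $\pi/m$ over each bin. By Jensen's inequality, every subinterval of a bin therefore satisfies

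$$\eta^2\le\frac{\pi^2}{8m^2}. \tag{6}$$

This already gives a simple guarantee. For $q\in[a,b]$, the value $F_y(q)$ lies between $F_y(a)$ and $F_y(b)$. Since $d(\cdot\|s)$ is convex and nonnegative,

$$d(F_y(q)\|s)\le d(F_y(a)\|s)+d(F_y(b)\|s).$$

Averaging and using (2) and (4) gives $g(q)\le g(a)+g(b)+4\eta^2$. Hence, for every $m$ and any number of classes,

$$g_Q\ge\frac{g^*}2-\frac{\pi^2}{4m^2}. \tag{7}$$

We shall see that the factor 1/2 can be improved for two classes but not for three.

## 4 Analytical Evaluation of Unsupervised Summaries

Our lower bounds use the following notion. An open interval is a *trap* if some labeling has $g^*\ge\gamma$ and has gain less than $\rho g^*$ everywhere outside the interval. A safe grid must meet every trap.

To build a trap, we specify priors and, for each class, a nondecreasing triple $(F_y(a),F_y(q),F_y(b))$ in $[0,1]$. The triples must have average $(a,q,b)$. Linear interpolation, with $F_y(0)=0$ and $F_y(1)=1$, then gives a labeling. By the joint convexity of $d$, its gain is convex on $[0,a]$ and on $[b,1]$. So the gain outside $(a,b)$ is at most $\max(g(a),g(b))$.

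To count traps, let $J\subset(0,1)$ be a fixed compact interval and let $L$ be continuous and positive on $J$. Suppose every $a\in J$ is the left end of a trap of length $\lambda L(a)$, where $\lambda\to0$. Laying traps end to end shows that a safe grid has at least

$$\frac{1-o(1)}{\lambda}\int_J\frac{da}{L(a)} \tag{8}$$

points.

Our upper bounds use a comparison between divergences. For $0<t\le1$, let

$$\beta(t)=\int_0^1\frac{v\,dv}{v+1/t-1}=1+\frac{(1-t)\ln(1-t)}t .$$

This function increases continuously from 0 to $\beta(1)=1$.

**Lemma 1.** *Let $s,s'\in(0,1)$, $f,f'\in[0,1]$ and $0<\sigma\le1$. Suppose that $(f'-s')(f-s)\ge0$ and $|f'-s'|\ge\sigma|f-s|$. Then*

$$d(f'\|s')\ge\sigma\beta(t)\,d(f\|s),\qquad\text{where } t=\sigma\min\Big(\frac s{s'},\frac{1-s}{1-s'}\Big).$$

*Proof.* Moving $f'$ toward $s'$ decreases the left side, so assume $f'-s'=\sigma(f-s)$. Put $\varepsilon=1/t-1\ge0$. Then $s'-\sigma s\le\sigma\varepsilon s$, so in the notation of (3),

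$$z'_u=\sigma z_u+s'-\sigma s\le\sigma z_u\Big(1+\frac{\varepsilon}{1-u}\Big).$$

The same bound relates $1-z'_u$ to $1-z_u$. Thus the integrand for $(f',s')$ is at least $\sigma^{-1}(1-u)/(1-u+\varepsilon)$ times the integrand for $(f,s)$.

This factor is nonincreasing in $u$. So is the integrand for $(f,s)$, since its first term equals $1/(s+fu/(1-u))$ and its second has the same form. By Chebyshev's integral inequality, the integral of their product is at least the product of their integrals. The factor has integral $\beta(t)/\sigma$, and $(f'-s')^2=\sigma^2(f-s)^2$. ∎

### 4.1 Two Classes, or Less Than Half of the Gain

In this range the arcsine grid is optimal, once a negligible number of points has been added to it.

**Theorem 1.** *Let $c\ge2$, and suppose that $c=2$ or $\rho<1/2$. Then*

$$N_c(\rho,\gamma)=(1+o(1))\frac{\pi}{\sqrt{8\tau\gamma}},\qquad 
\tau=\begin{cases}(1-\sqrt\rho)^2&\text{if } c=2\text{ or }\rho\le1/4,\\[2pt] 1/2-\rho&\text{if } c\ge3\text{ and }1/4<\rho<1/2.\end{cases}$$

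*Proof.* For $\Lambda>1$, put $\Lambda'=\Lambda/(\Lambda-1)$, so that $(x+y)^2\le\Lambda x^2+\Lambda'y^2$ for all real $x,y$. Fix $\varepsilon>0$. We claim that for sufficiently small ω, every point $q$ of an ω-narrow bin $[a,b]$ satisfies

$$g(q)\le\Lambda\max(g(a),g(b))+(\Lambda'+\varepsilon)\eta^2, \tag{9}$$

provided that $\Lambda\ge2$ or that there are two classes. Here $s,r,\eta$ are as in Section 3.3, and implied constants may depend on Λ.

*Case 1: $\Lambda\ge2$.* Let $k=\Lambda-\Lambda'=\Lambda'(\Lambda-2)$, so that $0\le k\le2(\Lambda-2)$. Let $D(x)=d(s+rx\|s)/\eta^2$. By (5), $D(x)=x^2+O(\omega)$ for $|x|\le16$. Take $x_1\le x\le x_2$ in the domain of $D$, and put $R=(x_2-x_1)/2$. We show that

$$D(x)\le\frac\Lambda2\big(D(x_1)+D(x_2)\big)-k(2R-1)+O(\omega). \tag{10}$$

Let $T=\max(|x_1|,|x_2|)$ and $M=(x_1+x_2)/2$. If $T\le16$, then (10) follows from $R^2\ge2R-1$ and

$$x^2\le(|M|+R)^2\le\Lambda M^2+\Lambda'R^2=\frac\Lambda2(x_1^2+x_2^2)-kR^2 .$$

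If $T>16$, let $S=D(x_1)+D(x_2)$. Convexity gives $D(x)\le S$. As $D(0)=0$, it also gives $S\ge(T/16)\min(D(16),D(-16))\ge8T$. Hence

$$(\Lambda/2-1)S\ge4(\Lambda-2)T\ge2kR,$$

and (10) holds again.

Now apply (10) to each class, taking $s+rx_1=F_y(a)$, $s+rx=F_y(q)$ and $s+rx_2=F_y(b)$. Then $\mathbb ER=1$. By (2),

$$\mathbb ED(x)\ge\frac{g(q)}{\eta^2},\qquad \mathbb ED(x_1)=\frac{g(a)}{\eta^2}+D(-1),\qquad \mathbb ED(x_2)=\frac{g(b)}{\eta^2}+D(1).$$

Since $D(\pm1)=1+O(\omega)$ and $\Lambda-k=\Lambda'$, averaging (10) gives (9).

*Case 2: two classes.* Let $\Delta=F_1-F_2$, with the classes named so that $\Delta(q)\ge0$. Then $F_1(z)-z=p_2\Delta(z)$ and $F_2(z)-z=-p_1\Delta(z)$. Since the $F_y$ are nondecreasing and average to the identity,

$$\Delta(a)\ge\Delta(q)-\frac{q-a}{p_1},\qquad \Delta(b)\ge\Delta(q)-\frac{b-q}{p_2}.$$

Averaging these with weights $p_1,p_2$ shows that some endpoint $v\in\{a,b\}$ has $\Delta(v)\ge\Delta(q)-2r$.

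Let $X=\Delta(q)/2r$, and fix $\sigma<1$ with $\sigma\beta(\sigma^2)\ge1/\Lambda$. If $X\ge1/(1-\sigma)$, then $\Delta(v)\ge\sigma\Delta(q)$. For $\omega\le1-\sigma$, Lemma 1 applies to both classes with $t\ge\sigma^2$, and it gives $g(v)\ge g(q)/\Lambda$.

Otherwise $X$ is bounded. With $\kappa=4p_1p_2\le1$, formula (5) gives

$$g(q)=(\kappa X^2+O(\omega))\eta^2,\qquad g(v)\ge(\kappa(X-1)_+^2-O(\omega))\eta^2.$$

Now (9) follows from $X^2\le\Lambda(X-1)_+^2+\Lambda'$.

*Upper bound.* Take $\Lambda=1/\sqrt\rho$ in the first line of the definition of τ, and $\Lambda=2$ in the second. In both cases (9) applies and $1-\Lambda\rho=\Lambda'\tau$.

Let $Q$ be the union of $E_{1+\omega}$ and the arcsine grid with $m$ bins. If $g^*\ge\gamma$ and $g_Q<\rho g^*$, then (6) and (9) give

$$\Lambda'\tau\gamma<(\Lambda'+\varepsilon)\frac{\pi^2}{8m^2}.$$

So $Q$ is safe once $m^2\ge(1+\varepsilon)\pi^2/(8\tau\gamma)$. As ε was arbitrary, the upper bound follows.

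*Lower bound.* Fix $J$ and $\varepsilon>0$. For $a\in J$, let

$$r=\sqrt{2(1+\varepsilon)\tau\gamma\,a(1-a)},\qquad q=s=a+r,\qquad b=a+2r.$$

Then $\eta^2=(1+\varepsilon+o(1))\tau\gamma$. We write each triple as $s+r(x_1,x,x_2)$. All estimates are uniform over $J$.

For the first value of τ, take $X>1$ and two equally likely classes with

$$(x_1,x,x_2)=(X-2,\,X,\,X)\quad\text{and}\quad(-X,\,-X,\,2-X).$$

By (5), $g(q)\sim X^2\eta^2$, while $g(a)$ and $g(b)$ are both $\sim(X-1)^2\eta^2$. If $X^2$ is fixed slightly below $1/\tau$, then $(X-1)^2<\rho X^2$ and $g(q)>\gamma$.

For the second value of τ, take $X>2$ and three classes with priors $1/X$, $1/X$, $1-2/X$ and

$$(x_1,x,x_2)=(0,X,X),\quad(-X,-X,0),\quad(0,0,0).$$

Now $g(q)\sim2X\eta^2$, while $g(a)$ and $g(b)$ are both $\sim(X-1)\eta^2$. Since $1/\tau>4$, we can fix $2X$ slightly below $1/\tau$. Then $X-1<2\rho X$ and $g(q)>\gamma$.

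In both cases $(a,b)$ is a trap of length $2r$ for small γ. Apply (8), let $\varepsilon\to0$ and $J\uparrow(0,1)$, and use $\int_0^1da/\sqrt{a(1-a)}=\pi$. ∎

The count (8) holds in every subinterval. So the points of *any* asymptotically smallest safe grid have the arcsine distribution in the limit.

### 4.2 Three Classes and at Least Half of the Gain

Suppose one rare class ends in a cluster just left of a rank $q$, and another begins with a cluster just right of it. The cut at $q$ gains from both classes. A cut slightly to either side can be made to gain from only one. We now show that this configuration determines the answer.

For $0<s<1$ and $0\le z\le1$, let $f\in[s,1]$ solve $d(f\|s)=(1-z)\ln(1/s)$, and put

$$A_s(z)=\frac{1-f}{\ln(1/s)}.$$

Informally, consider a class that lies entirely left of $s$. Then $A_s(z)$ is the mass, per unit of its gain, that must cross the cut to destroy a fraction $z$ of that gain. For $1/2\le\rho<1$, define

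$$\ell_\rho(s)=\min_{1-\rho\le w\le\rho}\Big[wA_s\Big(\frac{1-\rho}w\Big)+(1-w)A_{1-s}\Big(\frac{1-\rho}{1-w}\Big)\Big].$$

This function is jointly continuous in ρ and $s$. For example,

$$\ell_{1/2}(s)=\frac12\Big[\frac{1-s}{\ln(1/s)}+\frac{s}{\ln(1/(1-s))}\Big].$$

**Lemma 2.** *Let $0\le f'_y\le f_y\le1$ for every class, and let $W=\sum_{y:f_y>s}p_y\,d(f_y\|s)$. Suppose that $\mathbb E\,d(f'\|s)\le\mathbb E\,d(f\|s)-L$ with $L>0$. Then*

$$L\le W\qquad\text{and}\qquad\mathbb E(f-f')\ge WA_s(L/W).$$

*Moreover, $A_s(z)\le1$ for all $s$, and $A_s(z)\ge z^2/4$ for $s\ge1/2$.*

*Proof.* Let ψ be the inverse of $d(\cdot\|s)$ on $[s,1]$. It is increasing and concave, so $A_s$ is increasing and convex.

Classes with $f_y\le s$ lose no divergence, and we discard them. For the others we may replace $f'_y$ by $\max(f'_y,s)$, which can only increase the loss and shorten the move. Write $d_y=d(f_y\|s)$ and $d(f'_y\|s)=(1-z_y)d_y$, where $0\le z_y\le1$. Then $L\le\sum p_yd_yz_y\le W$. As $d_y\le\ln(1/s)$ and $\psi'$ is decreasing,

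$$\frac{f_y-f'_y}{d_y}=\int_{1-z_y}^1\psi'(vd_y)\,dv\ge\int_{1-z_y}^1\psi'\big(v\ln(1/s)\big)\,dv=A_s(z_y).$$

Jensen's inequality with weights $p_yd_y/W$ gives the bound on $\mathbb E(f-f')$.

Next, $1-f\le1-s\le\ln(1/s)$ gives $A_s(z)\le1$. Finally, let $s\ge1/2$, $z>0$ and $A=A_s(z)$. By the definition of $f$,

$$z\ln\frac1s=f\ln\frac1f+(1-f)\ln\frac1s+(1-f)\ln\frac{1-s}{1-f}\le(1-f)\Big(2+\ln\frac1A\Big).$$

So $z\le A(2+\ln(1/A))\le2\sqrt A$. ∎

In particular, $(1-\rho)^2/4\le\ell_\rho(s)\le1$ for all $s$.

**Theorem 2.** *For $c\ge3$ and $1/2\le\rho<1$,*

$$N_c(\rho,\gamma)=\frac{C(\rho)+o(1)}\gamma,\qquad\text{where } C(\rho)=\int_0^1\frac{ds}{\ell_\rho(s)}.$$

*Proof.* By bounded convergence, $C$ is continuous on $[1/2,1)$.

*Upper bound.* Fix $\rho'\in(\rho,1)$ and let $\omega=(\rho'-\rho)/2$. The function $1/\ell_{\rho'}$ is bounded and continuous on $(0,1)$, hence Riemann integrable. So there is a grid of size $(C(\rho')+o(1))/\gamma$ in which every bin is shorter than γ times the infimum of $\ell_{\rho'}$ on that bin. Add $E_{1+\omega}$ to it.

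Suppose that $g(q)=g^*\ge\gamma$ and $g_Q<\rho g^*$. Let $[a,b]$ be a bin containing $q$. Its length is at most γ, and also at most $2\omega q(1-q)$. By (2) and (4),

$$\mathbb E\,d(F(a)\|q)=g(a)+d(a\|q)\le\rho g^*+2\omega\gamma\le\rho'g^*.$$

The same bound holds at $b$.

Let $wg^*$ be the contribution to $g(q)$ of the classes with $F_y(q)>q$. Apply Lemma 2 with $L=(1-\rho')g^*$, first to $F(q),F(a)$ with $s=q$, and then to $1-F(q),1-F(b)$ with $s=1-q$. We obtain $1-\rho'\le w\le\rho'$ and

$$q-a\ge g^*wA_q\Big(\frac{1-\rho'}w\Big),\qquad b-q\ge g^*(1-w)A_{1-q}\Big(\frac{1-\rho'}{1-w}\Big).$$

Thus $b-a\ge\gamma\ell_{\rho'}(q)$, a contradiction. The grid is therefore safe, and we let $\rho'\downarrow\rho$.

*Lower bound for $\rho=1/2$.* Fix $J$ and $\varepsilon>0$, and put $\Gamma=(1+\varepsilon)\gamma$. For $a\in J$, let $b=a+\Gamma\ell_{1/2}(a)$. For a parameter $s\in[a,b]$, take three classes with triples

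$$(s,1,1),\qquad(0,0,s),\qquad(s,s,s)$$

and priors $p_1=(b-s)/(1-s)$, $p_2=(s-a)/s$ and $p_3=1-p_1-p_2$. The average triple is $(a,q,b)$ with $q=a+b-s$.

Let $W_1=p_1\ln(1/s)$ and $W_2=p_2\ln(1/(1-s))$. By (2),

$$g(a)=W_2-d(a\|s),\qquad g(b)=W_1-d(b\|s),\qquad g(q)=W_1+W_2-d(q\|s).$$

At $s=a$ we have $g(a)=0<g(b)$, and at $s=b$ we have $g(b)=0<g(a)$. So we can choose $s\in(a,b)$ with $g(a)=g(b)$. Since $q\in(a,b)$,

$$d(q\|s)\le\max\big(d(a\|s),d(b\|s)\big)<d(a\|s)+d(b\|s).$$

Hence $g(a)=g(b)<g(q)/2$.

These three divergences are $O(\gamma^2)$, so $W_1$ and $W_2$ both equal $g(q)/2+O(\gamma^2)$. Therefore

$$b-a=W_1A_s(1)+W_2A_{1-s}(1)=g(q)\,\ell_{1/2}(s)+O(\gamma^2).$$

It follows that $g(q)\sim\Gamma$, uniformly over $J$. So $(a,b)$ is a trap for small γ. Apply (8), and let $\varepsilon\to0$ and $J\uparrow(0,1)$.

*Lower bound for $\rho>1/2$.* Fix also $\rho''\in(1/2,\rho)$. For $a\in J$, let $w$ attain the minimum in $\ell_{\rho''}(a)$, and put

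$$p_1=\frac{w\Gamma}{\ln(1/a)},\qquad p_2=\frac{(1-w)\Gamma}{\ln(1/(1-a))},\qquad p_3=1-p_1-p_2 .$$

Choose $f_1\in[a,1]$ and $f_2\in[0,a]$ such that

$$p_1d(f_1\|a)=(w-1+\rho'')\Gamma,\qquad p_2d(f_2\|a)=(\rho''-w)\Gamma.$$

Use the triples $(f_1,1,1)$, $(0,0,f_2)$ and $(f_3,f_3,f_3)$, where $f_3=a+O(\gamma)$ is chosen so that the first entries average to $a$. Call the other two averages $q$ and $b$. By the definition of $A$,

$$b-a=p_1(1-f_1)+p_2f_2=\Gamma\ell_{\rho''}(a).$$

Identity (2) with $s=a$ gives $g(q)=\Gamma+O(\gamma^2)$, while $g(a)$ and $g(b)$ are both $\rho''\Gamma+O(\gamma^2)$. So $(a,b)$ is a trap for small γ, uniformly over $J$. Apply (8), and let $\varepsilon\to0$, $J\uparrow(0,1)$ and $\rho''\uparrow\rho$. ∎

### 4.3 Monotone Class Probabilities

The traps above rely on class probabilities that both rise and fall. Call a labeling *monotone* if each $\Pr[Y=y\mid U=u]$ is monotone in $u$, as in a two-class logistic model. For these labelings the spacing of [1] is the right one.

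**Theorem 3.** *Let $t_\rho$ solve $\beta(t_\rho)=\rho$, and let $\alpha_\rho=1/(\rho t_\rho)$. For every $c\ge2$, the smallest grid that is safe for monotone labelings has size*

$$(2+o(1))\frac{\ln(1/\gamma)}{\ln\alpha_\rho}.$$

*For each $\alpha\in(1,\alpha_\rho)$, the grid $E_\alpha$ becomes safe for these labelings after adding a number of points independent of γ.*

*Proof. Upper bound.* Each $F_y$ is concave or convex. So $F_y(z)-z$ has constant sign, and its absolute value is concave and vanishes at 0 and 1. For $a\le q\le b$, Lemma 1 therefore applies to every class, with $\sigma=a/q$ at $a$ and with $\sigma=(1-b)/(1-q)$ at $b$.

Let $[a,b]$ be a bin of $E_\alpha$ containing the best cut $q$. Suppose first that $b\le\xi$, for a small constant ξ. At the right endpoint,

$$g(b)\ge(1-\xi)\,\beta\big((1-\xi)q/b\big)\,g(q). \tag{11}$$

At the left endpoint we can do better than Lemma 1. Put $f=F_y(q)$ and $z_u=q+u(f-q)$. The point $af/q$ lies between $a$ and $F_y(a)$. Keeping only the first term of (3) gives

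$$d(F_y(a)\|a)\ge d(af/q\,\|\,a)\ge\frac aq(f-q)^2\int_0^1\frac{1-u}{z_u}\,du .$$

Since $z_u\le\xi+u$, this integral tends to infinity as $\xi\to0$, uniformly in $f$ and $q$. The second term in (3) for $d(f\|q)$ has integral at most $1/(1-q)\le2$. Hence

$$g(a)\ge(1-o(1))\frac aq\,g(q)\qquad\text{as }\xi\to0. \tag{12}$$

Let $\theta=\sqrt{\alpha_\rho/\alpha}>1$. Then $(a/q)(q/b)=\theta^2\rho t_\rho$, so either $a/q\ge\theta\rho$ or $q/b\ge\theta t_\rho$. For small enough ξ, (12) or (11) gives an endpoint with gain at least $\rho g(q)$. Bins with $a\ge1-\xi$ are symmetric.

Only a bounded number of inner bins remain, and we subdivide them into ω-narrow bins. In these, Lemma 1 gives $g(a)\ge(1+\omega)^{-1}\beta((1+\omega)^{-2})\,g(q)$. This is at least $\rho g(q)$ for a small constant ω.

*Lower bound.* Take two classes, with $\Pr[Y=1\mid U=u]$ equal to 0 for $u\le q$ and to a constant $\lambda\in(0,1)$ for $u>q$. Fix $x>0$ and let $q\to0$. The right side of the cut at $xq$ contributes $O(q^2)$ to its gain, so

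$$g(xq)/q\;\to\;x\,d\big((1-1/x)_+\lambda\,\big\|\,\lambda\big).$$

For $x<1$ this gives $g(xq)/g(q)\to x$. For $0<t<1$ it gives

$$\frac{g(q/t)}{g(q)}\to\frac{d((1-t)\lambda\|\lambda)}{t\,d(0\|\lambda)},$$

and this limit tends to $\beta(t)$ as $\lambda\to0$.

Now fix $x<\rho$, $t<t_\rho$ and a sufficiently small λ. The gain is convex on $[0,q]$ and on $[q,1]$. So there are constants $K,\xi>0$ such that $(xq,q/t)$ is a trap whenever $K\gamma\le q\le\xi$. This yields $(1-o(1))\ln(1/\gamma)/\ln(1/(xt))$ disjoint traps near 0, and by symmetry as many near 1. Let $x\uparrow\rho$ and $t\uparrow t_\rho$. ∎

For example, the best base for retaining half of the gain is $\alpha_{1/2}\approx2.8$.

All three lower bounds count disjoint traps over a single feature distribution. They therefore hold for every unsupervised discretization, including those based on clustering. They also extend to random grids. If a random grid succeeds with probability at least $p$ on each labeling, then it meets each trap with probability at least $p$, so its expected size is at least $p$ times the bound.

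## 5 Comparative Evaluation

### 5.1 Quantiles for Each Feature-Class Pair

Suppose that, as in [1], we fix a set of quantile levels and apply it to each class separately. For every class $y$ and level φ, the grid contains a point where $F_y=\varphi$. This grid depends on the labels, and it escapes Theorem 2.

**Theorem 4.** *With the levels $\sin^2(i\pi/2m)$, where $0<i<m$ and $m\ge10$, every labeling satisfies*

$$\sqrt{g_Q}\ge\sqrt{g^*}-12/m.$$

*Thus $12/((1-\sqrt\rho)\sqrt\gamma)$ levels per class retain a fraction ρ of every gain of at least γ, for any number of classes. Every set of levels with this property has size $\Omega(1/\sqrt\gamma)$, even for two classes.*

*Proof.* By symmetry, let the best cut be $q\le1/2$. Let $b$ be the first point of $Q\cup\{1\}$ at or after $q$. No level lies strictly between $F_y(q)$ and $F_y(b)$, so

$$0\le\sqrt{F_y(b)}-\sqrt{F_y(q)}\le\frac\pi{2m}\qquad\text{for all }y.$$

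By Minkowski's inequality, $\sqrt b\le\sqrt q+\pi/2m$. Hence $b\le3/4$.

For $0<f<b$, formula (3) gives $d(f\|b)\ge(b-f)^2/2b$. Also,

$$|\partial_f\,d(f\|b)|=\ln\frac bf+\ln\frac{1-f}{1-b}\le\frac{b-f}{\sqrt{bf}}+4(b-f)\le\frac{5(b-f)}{\sqrt{bf}}.$$

So $\sqrt{d(f\|b)}$ decreases at rate at most $5/\sqrt{2f}$ for $f<b$, and it increases for $f>b$. Integrating gives

$$\sqrt{d(F_y(q)\|b)}\le\sqrt{d(F_y(b)\|b)}+5\sqrt2\cdot\frac{\pi}{2m}.$$

By (2) and Minkowski's inequality,

$$\sqrt{g^*}\le\sqrt{\mathbb E\,d(F(q)\|b)}\le\sqrt{g(b)}+12/m.$$

For the lower bound, let $a<b$ be consecutive levels, counting 0 and 1, and let $s$ be their midpoint. Let $\Pr[Y=1\mid U=u]$ be 3/4 on $(a,s)$, 1/4 on $(s,b)$, and 1/2 elsewhere. Both $F_y$ are strictly increasing and equal the identity outside $(a,b)$. So the cut points are the levels themselves, and $g_Q=0$.

On the other hand, $F_y(s)=s\pm(b-a)/4$. In (3) we then have $z_u\le3s/2$ and $1-z_u\le3(1-s)/2$, so $g(s)\ge(b-a)^2/(48s(1-s))$. Every gap between levels must therefore satisfy

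$$(b-a)^2<48\gamma\,s(1-s). \tag{13}$$

By concavity, $z(1-z)\ge s(1-s)\big(1-2|z-s|/(b-a)\big)$ on $[a,b]$. Hence

$$\int_a^b\frac{dz}{\sqrt{z(1-z)}}\le\frac{2(b-a)}{\sqrt{s(1-s)}}<2\sqrt{48\gamma}.$$

These integrals sum to π, so there are $\Omega(1/\sqrt\gamma)$ gaps. ∎

### 5.2 Performance of the Standard Schemes

Table 1 compares the standard unsupervised grids with the optimum. Equal width binning is absent because no number of its bins is safe for all feature distributions: its cut points can all miss a given trap.

**Table 1:** Order of the number of cut points needed, for fixed ρ.

| Scenario | Optimal | Equal frequency | Exponential frequency |
|---|---|---|---|
| Monotone labelings | $\ln(1/\gamma)$ | $1/\gamma$ | $\ln(1/\gamma)$ |
| $c=2$ or $\rho<1/2$ | $1/\sqrt\gamma$ | $1/\gamma$ | $\ln(1/\gamma)/\sqrt\gamma$ |
| $c\ge3$ and $\rho\ge1/2$ | $1/\gamma$ | $1/\gamma$ | $\ln(1/\gamma)/\gamma$ |

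*Equal frequency.* The trap of Theorem 3 at $q=K\gamma$ forces $\Omega(1/\gamma)$ bins in every row. For the upper bound, take $m$ even. By symmetry, let the best cut $q$ lie in a bin $[a,b]$ with $a\ge1/2$, and put $G=\mathbb E\,d(F(q)\|a)\ge g^*$. If $g(a)<\rho g^*$, then Lemma 2, with $s=a$, $L=(1-\rho)G$ and $W\le G$, gives

$$1/m\ge q-a\ge L^2/4W\ge(1-\rho)^2\gamma/4.$$

So any even $m>4/((1-\rho)^2\gamma)$ is safe.

*Exponential frequency.* In the first row, the estimate for narrow bins in Theorem 3 shows that $E_{1+\omega}$ is safe for a small constant ω. The inner bins of $E_{1+\omega}$ have length at most ω and satisfy $\eta\le\omega$. So the proofs of Theorems 1 and 2 give the other two upper bounds, with ω a small multiple of $\sqrt\gamma$ or of γ.

Conversely, the trap at $K\gamma$ forces $\alpha^{-I}=O(\gamma)$. The traps next to rank 1/2 force $\alpha-1=O(\sqrt\gamma)$ in the second row and $\alpha-1=O(\gamma)$ in the third. These give the matching lower bounds on $I$.

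For levels kept per class, we can apply (13) to the first and middle gaps in the same way. Equal frequency then needs $\Omega(1/\gamma)$ levels and exponential frequency needs $\Omega(\ln(1/\gamma)/\sqrt\gamma)$, against $O(1/\sqrt\gamma)$ for arcsine frequency.

The difference is visible at ordinary sizes. Take two classes and $m$ equal frequency bins. Let class 1 occupy exactly the first $1/e$ of the first bin and have probability $1/e$ in all other bins. The grid reports gain zero, although $g(1/(em))\ge1/(em)$. With 256 bins, this is a missed gain of $1.4\times10^{-3}$. By (7), the arcsine grid with 256 bins reports a positive gain whenever $g^*>7.6\times10^{-5}$.

## 6 Conclusion

We found the optimal number of unsupervised cut points for retaining a fixed fraction of a small information gain, with its leading constant. Exponential spacing is optimal for monotone class probabilities. For arbitrary labelings, arcsine spacing is optimal if there are two classes or if less than half of the gain is required. In the remaining case, no unsupervised scheme improves on equal frequency by more than a constant factor, while arcsine quantiles kept per class need quadratically fewer cut points for a fixed number of classes.

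These are worst-case results with exact counts, and we have run no experiments. How often real features come near the worst cases remains an empirical question.

## References

1. Pawling, A., Chawla, N.V., Chaudhary, A.: Evaluation of summarization schemes for learning in streams. In: Proc. PKDD. (2006)
2. Dougherty, J., Kohavi, R., Sahami, M.: Supervised and unsupervised discretization of continuous features. In: Proc. ICML. (1995) 194–202
3. Chen, T., Guestrin, C.: XGBoost: A scalable tree boosting system. In: Proc. KDD. (2016) 785–794
4. Pham, H., Ta, H., Vu, H.T.: Constructing decision trees from data streams. arXiv:2403.19867 (2024)
5. Ta, H., Vu, H.T.: Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394 (2026)
6. Fayyad, U.M., Irani, K.B.: On the handling of continuous-valued attributes in decision tree generation. Machine Learning 8 (1992) 87–102
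7. Tatti, N.: Fast likelihood-based change point detection. In: Proc. ECML PKDD. (2019) arXiv:2301.08892
8. Dunning, T., Ertl, O.: Computing extremely accurate quantiles using t-digests. arXiv:1902.04023 (2019)
9. Rissanen, J.: Fisher information and stochastic complexity. IEEE Transactions on Information Theory 42 (1996) 40–47
10. Lai, T.L.: Sequential changepoint detection in quality control and dynamical systems. Journal of the Royal Statistical Society B 57 (1995) 613–658
11. Banerjee, A., Merugu, S., Dhillon, I.S., Ghosh, J.: Clustering with Bregman divergences. Journal of Machine Learning Research 6 (2005) 1705–1749
12. Cormode, G., Karnin, Z., Liberty, E., Thaler, J., Veselý, P.: Relative error streaming quantiles. In: Proc. PODS. (2021) arXiv:2004.01668
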